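# How Far the Assumptions Behind Dempster's Rule Extend to Infinite Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson showed that two assumptions determine Dempster's rule on finite frames. This paper states measure-theoretic versions of his constraints and assumptions, for sources not in total conflict, and characterises the Borel families of focal sets for which they still determine the rule. For each number of sources there is a single forbidden pattern of conflict. The rule is determined for random semialgebraic sets in every dimension, but not for random convex sets in the plane.

## 1 INTRODUCTION

Wilson [93] derives Dempster's rule from two assumptions: combination commutes with Bayesian conditioning of the sources, and, in a very simple case, evidence which does not conflict with a source leaves its probabilities alone. This avoids the doubtful step of treating the sources as independent when they are known to constrain one another. His first footnote restricts the result to finite frames, although the rule is not so restricted [Dempster, 67] and is regularly applied to continuous quantities.

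This paper finds how far the restriction can be lifted. We take the second assumption to cover all collections of sources whose conflict has probability zero, and we read Wilson's constraint on zero probabilities as absolute continuity. The main theorem says that the assumptions then determine the rule for $n$ sources, with focal sets in a given Borel family, exactly when the family omits one explicit pattern of conflict. For two sources the pattern consists of focal sets $A_x$ and $B_y$, indexed in a Borel way by the sets $x,y$ of positive integers, such that

$$A_x\cap B_y\neq\emptyset\iff x\cap y=\emptyset .$$

The following consequences are obtained.

- The rule is determined for all semialgebraic focal sets in $\mathbb R^d$. For compact convex focal sets it is determined only if $d=1$.
- For arbitrary compact focal sets in a Polish frame, it is determined exactly when the frame is countable.
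- For each $n\ge3$ there is a family for which it is determined for fewer than $n$ sources but not for $n$.

The failure can be severe. In a planar example with one Bayesian source, the assumptions allow a certain combined belief to take any value in $(0,1)$. On another family they allow a commutative and associative rule different from Dempster's.

Section 2 gives the framework, and section 3 states the assumptions and discusses earlier work. Section 4 identifies the part of a combination which the assumptions leave free, and gives the two examples. Patterns are introduced in section 5, and the theorem and its consequences are proved in section 6.

## 2 SOURCE STRUCTURES ON INFINITE FRAMES

The terminology follows [Wilson, 93], with measurability conditions added.

**Definition: Family**

A family $\mathcal K$ over a frame $\Theta$ is a standard Borel space, each point of which names a non-empty subset of $\Theta$. One point names $\Theta$, and for every $m$ the set of $(A_1,\dots,A_m)\in\mathcal K^m$ with $\bigcap_i A_i\ne\emptyset$ is Borel. A set may have several names, and we use the same symbol for a name and its set.

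The non-empty compact subsets of a Polish space form a family, with the Borel sets of the Hausdorff metric and with $\Theta$ adjoined if necessary. So do the non-empty compact convex subsets of $\mathbb R^d$.

A subset of $\mathbb R^d$ is *semialgebraic* if membership is a Boolean function of the signs of finitely many polynomials. Examples are polytopes, ellipsoids and finite unions of these. Naming such a set by the Boolean function and the coefficients makes the non-empty semialgebraic sets a family, by the Tarski–Seidenberg theorem on elimination of quantifiers.

**Definition: Multiple Source Structure**

A source structure over $\mathcal K$ is a triple $(\Omega,P,I)$, where $\Omega$ is a standard Borel space,[^1] $P$ is a probability measure on it, and $I:\Omega\to\mathcal K$ is Borel. A multiple source structure $s$ is a list of $n$ source structures $(\Omega_i,P_i,I_i)$, where $n\ge2$. We write

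$$\Omega^s=\prod_i\Omega_i,\qquad P^s=\prod_iP_i,\qquad I^s(\omega)=\bigcap_iI_i(\omega_i),$$

and $C^s=\{\omega:I^s(\omega)\neq\emptyset\}$. We call $s$ *combinable* if $P^s(C^s)>0$.

[^1]: To make the source structures form a set, take each $\Omega$ to be a bounded Borel subset of $\mathbb R$. Every standard Borel space is isomorphic to one of these, and a new point can always be added.

**Definition: Bayesian Conditioning**

A *product subset* is a set $\Delta=\prod_i\Delta_i$ with each $\Delta_i\subseteq\Omega_i$ Borel. If $P^s(\Delta)>0$, then $s_\Delta$ is obtained by restricting $\Omega_i$ and $I_i$ to $\Delta_i$ and replacing $P_i$ by $P_i(\cdot\mid\Delta_i)$.

**Definition: Discounting**

To discount $s$, add to each $\Omega_i$ a point $*_i$ with probability $1/2$ and focal set $\Theta$, and halve the other probabilities. The result $t$ satisfies $t_{\Omega^s}=s$.

## 3 CONSTRAINTS AND ASSUMPTIONS

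### 3.1 ADMISSIBLE C-RULES

**Definition: C-rule**

A C-rule $\pi$ for $n$ sources over $\mathcal K$ assigns a probability measure $\pi^s$ on $\Omega^s$ to each combinable $s$. The combined belief in $B\subseteq\Theta$ is $\pi^s\{\omega:I^s(\omega)\subseteq B\}$, when this event is measurable. Dempster's C-rule is $\pi^s_{DS}=P^s(\cdot\mid C^s)$.

**Constraints: Contradictions and Zero Probabilities**

We require that $\pi^s(C^s)=1$, and that $\pi^s(G)=0$ whenever $P^s(G)=0$.

**Definition: Assumption (A)**

If $\Delta$ is a product subset with $\pi^s(\Delta)>0$, then $\pi^s(\cdot\mid\Delta)=\pi^{s_\Delta}$.

This is the general form of (A), which Wilson derives in the finite case from the deletion of single points.

**Definition: Assumption (B′)**

If $P^s(C^s)=1$, then the $i$th marginal of $\pi^s$ is $P_i$, for every $i$.

Wilson's (B) demands this only when one source has two points and the others have one. In his setting (B) and (B′) are equivalent given the other conditions, by his theorem. Here some extension is unavoidable, because conditioning never creates atoms. Under (B) alone we could reweight $\pi_{DS}^s$ by any fixed bounded positive Borel function at all points other than the atoms of $P^s$. Assumption (B′) keeps the reason offered for (B): where there is no conflict, a source has no cause to change its probabilities.

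**Definition: Admissible and Determined**

A C-rule is *admissible* if it satisfies the constraints, (A) and (B′). Clearly $\pi_{DS}$ is admissible. Dempster's rule is *determined* for $n$ sources over $\mathcal K$ if no other C-rule is admissible.

### 3.2 DISCUSSION OF EARLIER WORK

Other axiomatic justifications, such as [Dubois and Prade, 86; Smets, 90; Klawonn and Schwecke, 92], also work with finite frames. Belief functions on infinite frames are developed in [Shafer, 79], but I know of no earlier study of Wilson's assumptions there. The uniqueness half of Proposition 1 below adapts his discounting argument.

The question will turn on whether $C^s$ is, up to a null set, a countable union of product subsets. It is classical that a measurable set need not be [Erdős and Oxtoby, 55], and several sufficient conditions are known. For binary relations, finite Vapnik–Chervonenkis (VC) dimension suffices, as follows from [Adams and Nobel, 12]. Van Handel [13] relates similar approximations to the absence of infinite independent sequences. There are also product decompositions of semialgebraic relations [Fox et al., 12; Chernikov and Starchenko, 18], which are close to the geometric content of Corollary 2(iii), and of stable relations [Chernikov and Towsner, 24]. The condition given here is necessary as well as sufficient, in every arity, for a decomposition to exist under all product measures.

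Characterisation by a single obstruction is familiar from [Kechris, Solecki and Todorcevic, 99]. Lecomte has theorems of that kind for countable unions of Borel rectangles, with no exceptional null set (see [Lecomte, 17]). The proof of Lemma 4 is related to the shattering arguments of [Talagrand, 87; Lovász and Szegedy, 10], and it builds perfect sets in the manner of [Mycielski, 67].

## 4 THE RESIDUE OF A COMBINATION

### 4.1 WHAT THE ASSUMPTIONS LEAVE FREE

**Definition: Residue**

A product subset $\Delta$ is *conflict-free* if $P^s(\Delta\setminus C^s)=0$. Let $R^s$ be a countable union of conflict-free product subsets having the greatest possible measure. (The supremum is attained by the union of a maximising sequence.) The *residue* of $s$ is $D^s=C^s\setminus R^s$.

Every conflict-free product subset lies in $R^s$ up to a null set, so the residue is unique up to a null set. Equalities between residues are understood in this sense.

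**Lemma 1**

(i) If $\Delta$ is a product subset and $P^s(\Delta\cap D^s)>0$, then $P^s(\Delta\setminus C^s)>0$.

(ii) If $\Delta$ is a product subset of positive measure, then $D^{s_\Delta}=D^s\cap\Delta$.

(iii) Let $\mu_i$ be the distribution of $I_i$, and let $\hat s$ have sources $(\mathcal K,\mu_i,\mathrm{id})$. Then $D^s$ is the inverse image of $D^{\hat s}$ under $(I_1,\dots,I_n)$.

**Proof**

Part (i) restates the maximality of $R^s$. For (ii), the conflict-free product subsets of $s_\Delta$ are just the intersections with $\Delta$ of those of $s$.

For (iii), inverse images of conflict-free product subsets are conflict-free. Conversely, let $\Delta$ be conflict-free for $s$. Let $f_i$ be the density, with respect to $\mu_i$, of the image under $I_i$ of $P_i$ restricted to $\Delta_i$. The integral of $\prod_if_i$ over the complement of $C^{\hat s}$ is $P^s(\Delta\setminus C^s)=0$. Hence $\prod_i\{f_i>0\}$ is conflict-free for $\hat s$, and its inverse image contains almost all of $\Delta$. ∎

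**Definition: the C-rules $\pi_\lambda$**

For $0<\lambda<\infty$, let $\pi_\lambda^s$ have density with respect to $P^s$ proportional to $1$ on $C^s\setminus D^s$, to $\lambda$ on $D^s$, and to $0$ elsewhere.

Thus $\pi_1=\pi_{DS}$. Each $\pi_\lambda$ is admissible: (A) follows from Lemma 1(ii), and (B′) holds because the residue is null when $P^s(C^s)=1$.

These rules treat the sources symmetrically, ignore vacuous sources, and are unaffected by refinement of the frame. They agree with Dempster's rule whenever the $\Omega_i$ are countable. By Lemma 1(iii), the beliefs they give depend only on the distributions of the focal sets.

**Proposition 1**

Dempster's rule is determined for $n$ sources over $\mathcal K$ if and only if every list of $n$ sources over $\mathcal K$ has null residue. Otherwise the rules $\pi_\lambda$ are all different.

**Proof**

Suppose that $D^s$ is not null, and discount $s$ to obtain $t$. By Lemma 1(ii), $D^t$ is not null. The point $*=(*_1,\dots,*_n)$ forms a conflict-free product subset of positive measure. So $\pi_\lambda^t(D^t)$ is strictly increasing in $\lambda$.

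Now suppose that all residues are null, and let $\pi$ be admissible. We first show that

$$P^s(C^s)=1\quad\text{implies}\quad\pi^s=P^s.\tag{1}$$

For a product subset $\Delta$, put $\Delta^j=\Delta_1\times\dots\times\Delta_j\times\Omega_{j+1}\times\dots\times\Omega_n$. If $\pi^s(\Delta^{j-1})>0$, then (A), together with (B′) for $s_{\Delta^{j-1}}$, gives

$$\pi^s(\Delta^j)=\pi^s(\Delta^{j-1})P_j(\Delta_j).$$

This also holds if $\pi^s(\Delta^{j-1})=0$. Hence $\pi^s(\Delta)=P^s(\Delta)$, which proves (1).

Let $s$ be any combinable structure and discount it to obtain $t$. Let $\Delta$ be conflict-free for $t$, with positive measure. Replacing a focal set by $\Theta$ cannot create conflict, so by Fubini's theorem $\Delta^+=\prod_i(\Delta_i\cup\{*_i\})$ is also conflict-free. By (A) and (1), $\pi^t=cP^t$ on $\Delta^+$ for some $c\ge0$, with $c=0$ if $\pi^t(\Delta^+)=0$. Evaluating at $*$ gives $c=2^n\pi^t(\{*\})$, which does not depend on $\Delta$.

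Countably many such $\Delta$ cover almost all of $C^t$, so the constraints give $\pi^t=\pi^t_{DS}$. In particular $\pi^t(\Omega^s)>0$, and (A) gives $\pi^s=\pi^s_{DS}$. ∎

Adding one-point vacuous sources does not change a residue. So if the rule is not determined for $n$ sources, it is not determined for any larger number.

### 4.2 AN EXAMPLE IN THE PLANE

Let $Y$ be the Cantor space of all sets of positive integers, and put

$$H=\{(x,y)\in Y^2:x\cap y=\emptyset\},\qquad H_y=\{x:(x,y)\in H\}.$$

Let $\sigma$ be the distribution of the random set which contains each $j$ independently with probability $1/(j+1)$.

**Lemma 2**

$(\sigma\times\sigma)(H)=1/2$, but no product subset of positive measure lies in $H$ up to a null set.

**Proof**

The measure of $H$ is $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$. Suppose almost all of $\Delta_1\times\Delta_2$ lies in $H$. Let $J_i$ be the set of integers $j$ omitted by almost every member of $\Delta_i$. Each $j$ belongs to $J_1$ or $J_2$, so $\sum_{j\in J_i}1/(j+1)$ diverges for some $i$. For this $i$,

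$$\sigma(\Delta_i)\le\prod_{j\in J_i}\Big(1-\frac1{j+1}\Big)=0.\qquad∎$$

Identify $Y$ with a Cantor set on a circle with centre $o$. The first source is Bayesian. With probability $1/2$ its focal set is $\{o\}$, and otherwise it is $\{x\}$, where $x$ has distribution $\sigma$. The second source picks $y$ with distribution $\sigma$, and its focal set is the convex hull of $H_y\cup\{o\}$. This compact convex set depends continuously on $y$.

Points of the circle are extreme points of the disc, so $x$ lies in the second focal set exactly when $(x,y)\in H$. Thus $C^s$ consists of $\{o\}\times Y$, of measure $1/2$, and $H$, of measure $1/4$. By Lemma 2 the residue is $H$. Under $\pi_\lambda$ we therefore have

$$Bel(\{o\})=\frac{2}{2+\lambda}.$$

Dempster's rule gives $2/3$, but every value in $(0,1)$ is given by an admissible rule.

### 4.3 AN ASSOCIATIVE EXAMPLE

The rules $\pi_\lambda$ are not claimed to be associative. However, requiring associativity does not restore uniqueness for all families.

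**Proposition 2**

There is a family, closed under non-empty intersections, with an admissible C-rule for every $n$ such that these rules induce a single commutative and associative operation on distributions of focal sets. This operation has the vacuous distribution as identity, and differs from Dempster's rule.

**Proof**

Delete from $Y$ the single null point consisting of all positive integers, and take $\Theta=H$. Let $\mathcal K$ consist of sets of four kinds: $\Theta$, the *columns* of $H$ (with $x$ fixed), the *rows* (with $y$ fixed), and the singletons.

For a finite measure $\mu$ on $\mathcal K$, let $\mu^a$ be the part which is carried by the singletons and is absolutely continuous with respect to $\sigma\times\sigma$. Put $U\mu=\mu+\mu^a$. This map preserves null sets, commutes with scaling, and has inverse $\mu\mapsto\mu-\mu^a/2$. The density $h_\mu=d(U\mu)/d\mu$ takes the values $1$ and $2$. By uniqueness of the Lebesgue decomposition,

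$$\nu\ll\mu\quad\text{implies}\quad h_\nu=h_\mu\quad\nu\text{-almost everywhere}.\tag{2}$$

Given $s$, let $\mu_i$ be the distribution of $I_i$, and let $\mu$ be the image under $I^s$ of $P^s$ restricted to $C^s$. Let $\pi^s$ have density on $C^s$ proportional to

$$\rho(\omega)=\frac{h_\mu(I^s(\omega))}{\prod_ih_{\mu_i}(I_i(\omega_i))}.$$

Up to normalisation, the induced operation applies $U^{-1}$ to each input, combines by Dempster's rule, and applies $U$. It therefore has the stated algebraic properties. By (2), Bayesian conditioning does not change $\rho$, so (A) holds. The constraints are clear.

For (B′), suppose $P^s(C^s)=1$. We show that $\rho=1$ almost everywhere. By conditioning we may assume that each source has focal sets of only one kind, and we may ignore vacuous sources. Two sets of the same kind meet only if they are equal. So two sources of the same kind are independent and almost surely equal under $P^s$, and hence constant. One of them can then be dropped without changing $\rho$.

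If a source of singletons remains, $I^s$ is its focal set, and its factor cancels the numerator. The other factors are $1$.

Otherwise the denominator is $1$, and the numerator can differ from $1$ only if a column source and a row source both remain. Then $\mu$ is a product $\alpha\times\beta$ carried by $H$, and $\mu^a$ is the product of the absolutely continuous parts of $\alpha$ and $\beta$. Lemma 2, applied to the sets where their densities are positive, shows that $\mu^a=0$. So again $\rho=1$.

Finally, take a column source and a row source, each with distribution $\sigma$, and discount them. Then $\rho=2$ where the intersection is a singleton, and $\rho=1$ elsewhere on $C^s$. The result differs from Dempster's. ∎

## 5 PATTERNS OF CONFLICT

Proposition 1 refers to all probability measures on a family. Patterns allow it to be replaced by a condition on the focal sets alone.

### 5.1 DEFINITIONS

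Given positive integers $M_0,M_1,\dots$, put

$$V_k=\mathbb Z_{M_0}\times\dots\times\mathbb Z_{M_{k-1}},\qquad X=\prod_{k\ge0}\mathbb Z_{M_k},$$

where $V_0$ has one element. We write $x|k$ for truncation to $V_k$, applied coordinatewise when $x\in X^n$. A *cell* is the set of points of $X$ with a given truncation. An element of $V_{k+1}^n$ is a *child* of its truncation in $V_k^n$.

**Definition: Pattern**

An $n$-pattern consists of integers $M_k$ and sets $W_k,F_k\subseteq V_k^n$, with $W_0=V_0^n$ and $F_0=\emptyset$, such that for each $k$ there is a set $L_{k+1}$ with the following properties.

(P1) $W_{k+1}$ and $L_{k+1}$ are disjoint sets of children of members of $W_k$. The set $F_{k+1}$ consists of $L_{k+1}$ and all children of members of $F_k$.

(P2) Each member of $L_{k+1}$ agrees with each other member of $W_{k+1}\cup F_{k+1}$ in at most one of the $n$ coordinates.

By induction $W_k\cap F_k=\emptyset$. We put

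$$W=\{x\in X^n:x|k\in W_k\text{ for all }k\},\qquad F=\{x\in X^n:x|k\in F_k\text{ for some }k\}.$$

A family $\mathcal K$ *contains* the pattern if there are Borel maps $A_1,\dots,A_n:X\to\mathcal K$ such that $\bigcap_iA_i(x_i)$ is non-empty for all $x\in W$ and empty for all $x\in F$. Otherwise it *omits* the pattern.

Informally, $W_k$ lists the combinations still required to be compatible at stage $k$, and $L_k$ lists the conflicts introduced at that stage.

**Definition: the Disjointness Pattern**

Take $n=2$ and $M_k=2$, so that $V_k$ consists of the subsets of $\{1,\dots,k\}$ and $X=Y$. Let $W_k$ be the disjoint pairs and $F_k$ the intersecting pairs. Condition (P2) is automatic when $n=2$. Here $W=H$ and $F$ is its complement.

**Definition: the Progression Pattern $\Pi_n$**

Suppose $V_k$, $W_k$ and $F_k$ have been defined. Let $M_k$ be the least prime exceeding $2^{k+1}n^2|V_k|^n$. Give the members $e=(v_1,\dots,v_n)$ of $W_k$ distinct numbers $t(e)\in\mathbb Z_{M_k}$, say in lexicographic order. Let $L_{k+1}$ consist of the tuples

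$$\big((v_1,u+t(e)),\ (v_2,u+2t(e)),\ \dots,\ (v_n,u+nt(e))\big),\qquad e\in W_k,\ u\in\mathbb Z_{M_k}.$$

Let $W_{k+1}$ consist of the children of members of $W_k$ which agree with no member of $L_{k+1}$ in two or more coordinates. Define $F_{k+1}$ by (P1).

### 5.2 PATTERNS AND RESIDUES

**Lemma 3**

$\Pi_n$ is a pattern. If $\mathcal K$ contains it, then some list of $n$ sources over $\mathcal K$ has a residue of measure at least $1/2$.

**Proof**

Since $M_k$ is a prime exceeding $n$, any two terms of the progression $u+t,\dots,u+nt$ determine $u$ and $t$, and $t$ determines $e$. So distinct members of $L_{k+1}$ agree in at most one coordinate.

Children can agree only in coordinates where their parents agree. Hence, by induction and the definition of $W_k$, members of $W_k$ agree with members of $F_k$ in at most one coordinate. The same is then true of members of $L_{k+1}$ and children of members of $F_k$. Together with the definition of $W_{k+1}$, this gives (P2).

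Give $X$ the uniform product measure. There are at most $|V_k|^nM_k$ members of $L_{k+1}$. The points of $X^n$ whose truncation agrees with a given member in at least two coordinates have measure at most $n^2/(2M_k^2)$. So the measure lost in passing from $W_k$ to $W_{k+1}$ is at most

$$\frac{n^2|V_k|^n}{2M_k}<2^{-k-2}.$$

Thus $W$ has measure at least $1/2$.

Let a product subset $\Delta$ meet $W$ in positive measure. By the martingale convergence theorem there are $x\in W$ and $k$ such that each $\Delta_i$ has relative measure greater than $1-1/n$ in the cell of $v_i=x_i|k$. Put $e=(v_1,\dots,v_n)\in W_k$.

For each $i$, there are fewer than $M_k/n$ values of $u$ for which $\Delta_i$ meets the cell of $(v_i,u+it(e))$ in a null set. So for some $u$ all $n$ of these intersections have positive measure. Their product lies in $F$, so $\Delta$ meets $F$ in positive measure.

Now let $s$ have underlying spaces $X$, with the uniform measure, and compatibility functions $A_i$. Then $W\subseteq C^s$ and $F\cap C^s=\emptyset$. Every conflict-free product subset therefore meets $W$ in a null set, and almost all of $W$ lies in $D^s$. ∎

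The converse holds in a strong form.

**Lemma 4**

If some list $s$ of $n$ sources over $\mathcal K$ has a residue of positive measure, then $\mathcal K$ contains every $n$-pattern.

**Proof**

Give each $\Omega_i$ a complete separable metric, bounded by $1$, which generates its Borel sets. By inner regularity, choose a compact $Q\subseteq D^s$ with $P^s(Q)>0$.

A *system* consists of finite index sets $T_1,\dots,T_n$, a set $E\subseteq\prod_iT_i$, and the following conditions on variables $z_{i,v}\in\Omega_i$, where $v\in T_i$:

- for each variable, a condition $z_{i,v}\in B_{i,v}$, with $B_{i,v}$ closed;
- for each $e\in E$, a condition $z_e\in G_e$, where $z_e=(z_{1,e_1},\dots,z_{n,e_n})$ and $G_e\subseteq\Omega^s$ is Borel.

Call the system *positive* if all its conditions hold together with positive probability when the variables are independent and $z_{i,v}$ has distribution $P_i$. Deleting members of $E$ preserves positivity. So do the following three operations.

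*Duplication.* Replace one variable by two copies, each subject to all the conditions on the original. Let $q$ be the conditional probability that the old system holds, given the other variables. No condition involves both copies, so the corresponding probability for the new system is $q^2$. If $q$ has positive expectation, so does $q^2$.

*Reversal.* Suppose that $G_e=Q$, and that $e$ agrees with each other member of $E$ in at most one coordinate. Replace $G_e$ by $\Omega^s\setminus C^s$. To see that positivity is preserved, fix all variables other than the $n$ in $z_e$. Every other condition involves at most one of these $n$ variables. Together, therefore, the other conditions say that $z_e$ lies in a product subset $\Delta$, possibly empty. The conditional probability that the system holds changes from $P^s(\Delta\cap Q)$ to $P^s(\Delta\setminus C^s)$. By Lemma 1(i), the second is positive whenever the first is.

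*Shrinking.* Any $G_e$ can be replaced by a suitable compact subset, since it is a countable union of compact sets up to a null set. Any $B_{i,v}$ can be replaced by a suitable closed subset of diameter at most a given $\delta>0$, since it is a countable union of such subsets.

Now fix a pattern. For each $k$ we construct a positive system with $T_i=V_k$ and $E=W_k\cup F_k$, such that:

1. $G_e=Q$ for $e\in W_k$;
2. for $e\in F_k$, the set $G_e$ is compact and disjoint from $C^s$, and all children of $e$ have the same set at the next stage;
3. each $B_{i,v}$ has diameter at most $2^{-k}$, and contains $B_{i,v'}$ whenever $v'$ extends $v$.

At stage $0$, take $B_{i,v}=\Omega_i$ and the single condition $z_e\in Q$. Given stage $k$, duplicate repeatedly until each variable has $M_k$ copies. Then $E$ consists of all children of members of $W_k\cup F_k$. Delete those outside $W_{k+1}\cup F_{k+1}$. By (P1) and (P2), the members of $L_{k+1}$ can now be reversed one at a time. Finally, shrink their sets $G_e$ to compact sets, and shrink all the $B_{i,v}$ to diameter at most $2^{-k-1}$. This gives stage $k+1$.

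For $x\in X$, the sets $B_{i,x|k}$ are non-empty, closed and nested, with diameters tending to zero. They have a single common point $\varphi_i(x)$, and $\varphi_i$ is continuous. Choose one solution $z^k$ of each system. For every $x\in X^n$,

$$z^k_{x|k}\longrightarrow(\varphi_1(x_1),\dots,\varphi_n(x_n)).$$

If $x\in W$, every term of this sequence lies in $Q$, so the limit lies in $Q\subseteq C^s$. If $x\in F$, all late terms lie in one compact set disjoint from $C^s$, and so does the limit. The maps $A_i=I_i\circ\varphi_i$ show that $\mathcal K$ contains the pattern. ∎

## 6 THE FAMILIES FOR WHICH THE RULE IS DETERMINED

**Theorem**

Let $\mathcal K$ be a family and let $n\ge2$. The following are equivalent.

(a) Dempster's rule is the only C-rule for $n$ sources over $\mathcal K$ which satisfies the constraints, (A) and (B′).

(b) Every list of $n$ sources over $\mathcal K$ has null residue.

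(c) $\mathcal K$ omits $\Pi_n$.

(d) $\mathcal K$ omits at least one $n$-pattern.

When $n=2$ they are also equivalent to $\mathcal K$ omitting the disjointness pattern. If they fail, the rules $\pi_\lambda$, for $0<\lambda<\infty$, are distinct and admissible.

**Proof**

Proposition 1 gives the equivalence of (a) and (b), and the last sentence. By Lemma 3, (b) implies (c), which implies (d). By Lemma 4, (d) implies (b).

Let $n=2$. If $\mathcal K$ omits the disjointness pattern, then (d) holds. If it contains that pattern, then by Lemma 2 the sources $(Y,\sigma,A_1)$ and $(Y,\sigma,A_2)$ have residue $H$, so (b) fails. ∎

Condition (d) leads to a finite test.

**Definition: Conflict Table**

Given $A_{i,u}\in\mathcal K$ for $1\le i\le n$ and $u\in\mathbb Z_N$, their conflict table is the set of $e\in\mathbb Z_N^n$ with $\bigcap_iA_{i,e_i}=\emptyset$. Let $g_n(N)$ be the number of different tables arising from $\mathcal K$.

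**Corollary 1**

If $g_n(N)<2^{N^2}$ for some prime $N\ge n$, then Dempster's rule is determined for $n$ sources over $\mathcal K$. The bound $g_n(N)\le2^{\binom n2N^2}$, even for all $N$, is not sufficient.

**Proof**

Let $\Lambda\subseteq\mathbb Z_N^n$ consist of the $N^2$ progressions $(u+t,\dots,u+nt)$. Any two agree in at most one coordinate. Each $L\subseteq\Lambda$ therefore gives a pattern with $M_0=N$, $F_1=L$ and $W_1=\Lambda\setminus L$, in which $M_k=1$ for $k\ge1$ and nothing changes after the first stage.

If the rule is not determined, $\mathcal K$ contains all these patterns. Each $L$ is then the intersection of $\Lambda$ with a conflict table, so $g_n(N)\ge2^{N^2}$.

For the second statement, take the family of section 4.3, for which the rule is not determined for any $n\ge2$. Sets in that family have a common point whenever they meet pairwise. A table is thus fixed by $\binom n2N^2$ bits. ∎

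**Corollary 2**

Let $n\ge2$ and $d\ge1$. Dempster's rule for $n$ sources is determined:

(i) over the compact subsets of a Polish frame if and only if the frame is countable;

(ii) over the compact convex subsets of $\mathbb R^d$ if and only if $d=1$;

(iii) over the semialgebraic subsets of $\mathbb R^d$, for every $d$.

**Proof**

(i) If $\Theta$ is countable, $C^s$ is the countable union over $\theta\in\Theta$ of the product subsets $\prod_i\{\omega_i:\theta\in I_i(\omega_i)\}$. If $\Theta$ is uncountable, it contains a homeomorphic copy of $Y$. The compact sets $\{x\}$ and $H_y$ then give the disjointness pattern.

(iii) Let $\mathcal K_m$ be the subfamily of names using at most $m$ polynomials, of degree at most $m$. Fix $m$, $n$ and $d$. There are $2^{O(N)}$ choices of Boolean functions for $nN$ members of $\mathcal K_m$. For each choice, elimination of quantifiers shows that the conflict table is fixed by the signs of $O(N^n)$ polynomials of bounded degree in the $O(N)$ coefficients.

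We use the known bound that $r$ real polynomials of degree at most $q$ in $v\le r$ variables have at most $(cqr/v)^v$ sign vectors in $\{-,0,+\}^r$, where $c$ is an absolute constant [Warren, 68; Pollack and Roy, 93]. It gives $g_n(N)\le N^{O(N)}$ for $\mathcal K_m$. By Corollary 1 and the theorem, all residues over $\mathcal K_m$ are null.

For a general $s$, the product subsets $\prod_iI_i^{-1}(\mathcal K_m)$ increase to $\Omega^s$. Lemma 1(ii) now shows that $D^s$ is null.

(ii) Intervals are covered by the count just made. For $d\ge2$, use section 4.2. ∎

The condition in the theorem becomes strictly stronger with each additional source.

**Corollary 3**

For each $n\ge3$ there is a family, closed under non-empty intersections, over which Dempster's rule is determined for $m$ sources whenever $2\le m<n$, but not for $n$ sources.

**Proof**

Take $X$ and $F$ from $\Pi_n$, and let $\Theta=X^n\setminus F$. An *assignment* is an element $a\in X^T$, where $T\subseteq\{1,\dots,n\}$. Write $[a]$ for the set of points of $\Theta$ extending $a$, and let $\mathcal K$ consist of the non-empty sets $[a]$, named by their assignments.

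For $e\in L_k$, call $\{x\in X^n:x|k=e\}$ a *block*. Each block is a product of proper cells, and $F$ is the union of the blocks. By (P2), applied at the later of the two stages, points of different blocks agree in at most one coordinate. Consequently:

$$\text{an assignment to two or more coordinates extends into at most one block.}\tag{3}$$

Since $n\ge3$, an assignment to $n-1$ coordinates therefore has an extension outside $F$. So $[a]\neq\emptyset$ whenever $T$ is a proper subset. It follows that sets $[a_1],\dots,[a_m]$ have a common point exactly when the assignments agree wherever they overlap and their union is not a point of $F$. Thus $\mathcal K$ is a family, closed under non-empty intersections. The assignments to single coordinates show that it contains $\Pi_n$.

Now take $m<n$ sources. By Lemma 1(ii), we may partition each $\Omega_i$ into countably many Borel pieces and treat each resulting product subset separately. First partition so that source $i$ assigns a fixed set $T_i$ of coordinates.

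Let $Z\subseteq X$ be the countable set of values which some source gives to some coordinate with positive probability. Partition further by recording, for each assigned coordinate, either its value in $Z$ or the fact that its value is outside $Z$. Independent values coincide outside $Z$ with probability zero. So on each resulting product subset, the assignments agree on their overlaps either everywhere or almost nowhere. Only the first case matters.

If the $T_i$ do not cover all $n$ coordinates, there is no conflict. If they do, some $T_i$ has at least two elements, since $m<n$. Using (3), partition that source according to the block, if any, into which its assignment extends. On each resulting product subset the conflicting points form a product subset, possibly empty. Its complement is a finite union of product subsets, so the residue is null. ∎

## 7 DISCUSSION

Wilson's argument compares combinations through situations in which there is no conflict. With finite sources, every compatible combination belongs to such a situation. With infinite sources a set of positive probability may escape all of them, and the assumptions then allow its weight to be changed. The theorem shows that this possibility is governed by the way the focal sets intersect. Polytopes with any number of vertices are safe, while their limits, the compact convex sets, are not.

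For two sources, it is enough that no infinite sequence of focal sets be shattered by the relation of meeting, since the disjointness pattern shatters the sets $A_1(\{j\})$. A bound on the VC dimension in each coordinate does not suffice for three sources. By (3), when $n\ge3$ each line parallel to an axis meets the set $F$ of $\Pi_n$ in one cell or not at all. Cells are nested or disjoint, so these sections have VC dimension at most two. Nevertheless the residue has measure at least $1/2$.

The uniqueness results depend on (B′) and on reading the zero-probability constraint as absolute continuity. The counterexamples remain valid if either is weakened. Nothing has been proved about sources with $P^s(C^s)=0$, such as two non-atomic Bayesian sources, for which Dempster's rule as defined here does not apply.

For families containing $\Pi_n$, a justification along Wilson's lines needs a further assumption. Continuity under approximation by finite sources is an obvious candidate. It would be useful to have one which, like (A) and (B), can be defended as a judgement about the evidence.

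## References

Adams, T. M. and Nobel, A. B., 12, Uniform approximation of Vapnik–Chervonenkis classes, *Bernoulli* 18; arXiv:1010.4515.

Chernikov, A. and Starchenko, S., 18, Regularity lemma for distal structures, *J. Eur. Math. Soc.* 20; arXiv:1507.01482.

Chernikov, A. and Towsner, H., 24, Perfect stable regularity lemma and slice-wise stable hypergraphs, arXiv:2402.07870.

Dempster, A. P., 67, Upper and lower probabilities induced by a multivalued mapping, *Ann. Math. Statist.* 38.

Dubois, D. and Prade, H., 86, On the unicity of Dempster rule of combination, *Int. J. Intelligent Systems* 1.

Erdős, P. and Oxtoby, J. C., 55, Partitions of the plane into sets having positive measure in every non-null measurable product set, *Trans. Amer. Math. Soc.* 79.

Fox, J., Gromov, M., Lafforgue, V., Naor, A. and Pach, J., 12, Overlap properties of geometric expanders, *J. Reine Angew. Math.* 671.

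van Handel, R., 13, The universal Glivenko–Cantelli property, *Probab. Theory Related Fields* 155.

Kechris, A. S., Solecki, S. and Todorcevic, S., 99, Borel chromatic numbers, *Adv. Math.* 141.

Klawonn, F. and Schwecke, E., 92, On the axiomatic justification of Dempster's rule of combination, *Int. J. Intelligent Systems* 7.

Lecomte, D., 17, A separation result for countable unions of Borel rectangles, arXiv:1708.00642.

Lovász, L. and Szegedy, B., 10, Regularity partitions and the topology of graphons, in *An Irregular Mind*, Springer.

Mycielski, J., 67, Algebraic independence and measure, *Fund. Math.* 61.

Pollack, R. and Roy, M.-F., 93, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* 316.

Shafer, G., 79, Allocations of probability, *Ann. Probab.* 7.

Smets, P., 90, The combination of evidence in the transferable belief model, *IEEE Trans. Pattern Analysis and Machine Intelligence* 12.

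Talagrand, M., 87, The Glivenko–Cantelli problem, *Ann. Probab.* 15.

Warren, H. E., 68, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133.

Wilson, N., 93, The assumptions behind Dempster's rule, *Proc. Ninth Conference on Uncertainty in Artificial Intelligence*, 527–534; arXiv:1303.1518.
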